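# SECOND-ORDER ALGORITHMS WITH SQUARE-ROOT DEPENDENCE ON THE DIMENSION FOR CONVEX MIN-MAX PROBLEMS WITH SELF-CONCORDANT BARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a linear function over a bounded intersection of $q$ convex sets in $\Re^n$, each given by a $\nu$-self-concordant barrier. We present a randomized algorithm that reaches relative accuracy $\varepsilon$ after an expected number $\nu^2\sqrt n\,\mathrm{polylog}(nq\nu)\log(2\rho/\varepsilon)$ of evaluations of each barrier and its first two derivatives. Here $\rho$ is the ratio of the radii of given outer and inner balls about the starting point. Bounds of this order were known for linear constraints, whereas the standard bounds for general barriers grow like $\sqrt q$ or like $n$. As a consequence, convex generalized semi-infinite min-max problems with Lipschitz data and with such barriers for their epigraphs can be solved in a number of sweeps over the discretization that grows like the square root of the dimension and only polylogarithmically with the accuracy. No strong convexity or nondegeneracy is assumed. The bounds count evaluations. Between evaluations, the algorithm solves trust region problems and computes centroids, in a dimension that depends only polylogarithmically on $q$.

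**Key words.** generalized min-max problems, semi-infinite optimization, self-concordant barriers, second-order methods, complexity

**AMS subject classifications.** 65K05, 90C34, 90C47, 90C51

## 1. Introduction.

A generalized semi-infinite min-max problem has the form

$$\mathbf P\qquad \min_{x\in X} f^0(x),\qquad f^0(x)=F(\psi^1(x),\dots,\psi^m(x)),\qquad \psi^j(x)=\max_{y\in Y_j}\phi^j(x,y), \tag{1.1}$$

with $X\subset\Re^n$, compact sets $Y_j\subset\Re^d$, and $F$ nondecreasing in each argument. For smooth, strongly convex data, Polak, Qi, and Sun [15] constructed a second-order method for $\mathbf P$ that converges with order $3/2$ and needs neither linear independence nor strict complementarity. Their search direction problem [15, (2.58)] has one convex quadratic constraint for each point of a discretization of the $Y_j$, and the mesh must be refined rapidly to preserve the rate. Thus the difficulty passes to convex problems that have few variables and very many curved constraints.

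Both these subproblems and the discretizations of $\mathbf P$ itself can be put in the form

$$\mathbf Q\qquad \inf\{\langle c,x\rangle \mid x\in K\},\qquad K:=\bigcap_{i\in\mathbf q}K_i\subset\Re^n, \tag{1.2}$$

where $\mathbf q:=\{1,\dots,q\}$ and $c\neq0$. We will study $\mathbf Q$ under the following hypotheses.

*Assumption* 1.1.

(a) Each $K_i$ is open and convex and is given by a $\nu$-self-concordant barrier $b_i$, with $\nu\ge1$. That is, $b_i$ is a convex $C^3$ function on $K_i$ that tends to $+\infty$ at the boundary and satisfies

$$|D^3b_i(x)[h,h,h]|\le 2\,(D^2b_i(x)[h,h])^{3/2},\qquad (Db_i(x)[h])^2\le\nu\, D^2b_i(x)[h,h].$$

Singular Hessians are allowed.

(b) A point $x_0$ and radii $0<R_0\le R_1$ are given such that $K$ contains the open ball of radius $R_0$ about $x_0$ and lies in the ball of radius $R_1$ about $x_0$. We set $\rho:=R_1/R_0$.

An *evaluation* of $b_i$ at $x$ returns the value, gradient, and Hessian, or reports that $x\notin K_i$. Convex quadratic constraints, second-order cone constraints, exponential and power constraints, and matrix inequalities of bounded order all have barriers with $\nu=O(1)$; see [13].

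Up to logarithmic factors, path-following methods [13] solve $\mathbf Q$ with $\sqrt{q\nu}$ evaluations of each barrier. For a uniform discretization of $\mathbf P$, this is a power of $1/\varepsilon$ whose exponent grows with $d$. Cutting plane methods [18] avoid the dependence on $q$, but need of the order of $n$ sweeps over the constraints. For quadratic constraints, Anstreicher [1] obtained $(qn)^{1/4}$. The universal barrier [13] gives $\sqrt n$ Newton steps, but its derivatives depend on the whole of $K$ and are not supplied by the $b_i$. Lee and Sidford [10] attained $\sqrt n$ with computable steps when the constraints are linear. Their construction uses the explicit way in which the Hessian of a logarithmic barrier changes with $x$. Other approaches to semi-infinite problems include polynomial interpolation [14] and higher-order cutting plane models with local superlinear convergence [8].

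In this paper we obtain the $\sqrt n$ bound for arbitrary self-concordant barriers. We will show that, under Assumption 1.1, relative accuracy $\varepsilon$ is reached after an expected number

$$O\big(\nu^2\sqrt n\,\log^8(4nq\nu)\,\log(2\rho/\varepsilon)\big) \tag{1.3}$$

of evaluations of each barrier. To our knowledge, no bound that is both sublinear in $n$ and polylogarithmic in $q$ was available for this class.

We do not construct a new barrier for $K$. Instead, we rely on two observations.

First, suppose that the Hessian of a convex function varies by at most a constant factor on balls of radius $r$, and let $v$ be a minimizer. Carmon et al. [5] showed that about $(\|v\|_2/r)^{2/3}$ minimizations over such balls suffice. We will see that about $(\|v\|_1/r)^{1/2}$ also suffice. Each such minimization either reduces the cost or produces a very deep cut, and few deep cuts can be consistent with a bound on $\|v\|_1$.

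Next, seen from a suitably central point and in suitable coordinates, the relevant part of $K$ has $\ell_1$ radius about $n$, while the smoothed barriers have stable Hessians on balls of radius about one. A new central point is obtained by averaging the solutions of $O(\log q)$ smooth convex problems. Each of these problems accounts for half of the constraints not yet accounted for.

Several ingredients come from earlier work. The ball step is as in [5], and it was combined with Lewis weights for regression problems in [9]. Centers of localization sets were combined with descent methods in [4]. The shifting of a measure in Lemma 3.2 is a device from covering estimates [3]. Lemma 2.3 is a block version of the Lewis weight iteration of [7]; see also [12]. Halving by uniform weights follows an idea in [6]. The functions (4.2) are smoothed relatives of Renegar's radial reformulation [16].

Section 2 defines our notion of centrality. Section 3 presents the algorithm for functions with stable Hessians. We use it in section 4 to construct an algorithm for $\mathbf Q$, and we prove (1.3) in section 5. Section 6 treats the problem $\mathbf P$, and section 7 contains closing remarks. All constants in $O(\cdot)$, and the constants $c_0,c_1,c_2$, are absolute.

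## 2. Centrality conditions.

It is convenient to work with cones. Let $\bar n:=n+1$, and identify $x\in\Re^n$ with the point $(x,1)$ of the hyperplane $S:=\Re^n\times\{1\}$. Let $S_0:=\Re^n\times\{0\}$ and

$$C_i:=\{(x,s)\mid s>0,\ x/s\in K_i\},\qquad C:=\bigcap_{i\in\mathbf q}C_i,$$

so that $K=C\cap S$. By [13, Proposition 5.1.4], a suitable absolute multiple $\Phi_i$ of $b_i(x/s)-2\nu\log s$ is a logarithmically homogeneous self-concordant barrier for $C_i$. Its parameter is an absolute multiple of $\nu$, and in sections 2–5 we denote it again by $\nu$. Thus $\Phi_i(tp)=\Phi_i(p)-\nu\log t$. One evaluation of $b_i$ gives one evaluation of $\Phi_i$.

For a positive semidefinite matrix $H$, let $\|h\|_H:=\langle h,Hh\rangle^{1/2}$. We write

$$\lambda_i(p):=-\nabla\Phi_i(p),\qquad \|h\|_{i,p}:=\|h\|_{\nabla^2\Phi_i(p)}.$$

We will use the following standard facts [13, Chapter 2]. Let $\Theta$ be self-concordant and tend to $+\infty$ at the boundary of its domain. If $t:=\|h\|_{\nabla^2\Theta(p)}<1$, then $p+h$ is in the domain, and

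$$\begin{cases}(1-t)^2\nabla^2\Theta(p)\preceq\nabla^2\Theta(p+h)\preceq(1-t)^{-2}\nabla^2\Theta(p),\\[1ex] |\langle\nabla\Theta(p+h)-\nabla\Theta(p),h'\rangle|\le\dfrac{t}{1-t}\|h'\|_{\nabla^2\Theta(p)}\quad\forall\,h'.\end{cases} \tag{2.1}$$

Furthermore, for $p\in C_i$, $z\in\mathrm{cl}\,C_i$, and $h\in\Re^{\bar n}$,

$$\langle\lambda_i(p),p\rangle=\nu,\qquad |\langle\lambda_i(p),h\rangle|\le\sqrt\nu\,\|h\|_{i,p},\qquad \|z\|_{i,p}\le\langle\lambda_i(p),z\rangle. \tag{2.2}$$

LEMMA 2.1. *Let $p,p'\in C_i$.*

(i) *For all $h$, $\|h\|_{i,p}\le\langle\lambda_i(p),p'\rangle\,\|h\|_{i,p'}$.*

(ii) *If $t>0$ and $\langle\lambda_i(p'),p\rangle\le\nu t$, then $\Phi_i(p)\ge\Phi_i(p')-\nu\log t$.*

*Proof.* (i) If $\|h\|_{i,p'}<1$, then $p'\pm h\in C_i$, and (2.2) gives

$$2\|h\|_{i,p}\le\|p'+h\|_{i,p}+\|p'-h\|_{i,p}\le2\langle\lambda_i(p),p'\rangle.$$

The general case follows by scaling.

(ii) The gradient inequality at $tp'$ reads $\Phi_i(p)\ge\Phi_i(p')-\nu\log t-\langle\lambda_i(p'),p\rangle/t+\nu$. □

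We will need a Euclidean norm and an $\ell_1$ norm that are built from the same vectors.

DEFINITION 2.2. *Let $\omega$ be a nonnegative measure on $\Re^{\bar n}$ with finite support and total mass $\bar\omega$, and let*

$$Q_\omega:=\int aa^T\,d\omega(a),\qquad |z|_\omega:=\int|\langle a,z\rangle|\,d\omega(a).$$

*We will call $\omega$ a* frame *if $aa^T\preceq2Q_\omega$ for every $a$ in its support.*

For a frame, $\|z\|_{Q_\omega}^2\le\sqrt2\,\|z\|_{Q_\omega}|z|_\omega$, and hence

$$\|z\|_{Q_\omega}\le\sqrt2\,|z|_\omega. \tag{2.3}$$

A sum of frames is a frame. So is the *dilation* of a frame by $t>0$, in which every vector $a$ is replaced by $ta$. Dilation multiplies both seminorms by $t$ and leaves the mass unchanged.

We now fix the constants

$$W:=4\bar n,\quad L:=8\nu W,\quad J:=\lfloor\log_2q\rfloor+1,\quad \kappa:=4\nu J^2,\quad \Lambda:=\log(4nq\nu). \tag{2.4}$$

LEMMA 2.3. *Let $U\subset\mathbf q$ be nonempty, and let $H_i$, $i\in U$, be nonzero positive semidefinite matrices of order $\bar n$. Then one can compute a frame $\omega$ with $\bar\omega\le2\bar n$ and a set $U'\subset U$ with $|U'|\ge|U|/2$ such that*

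$$H_i\preceq2Q_\omega\quad\forall\,i\in U',\qquad |z|_\omega\le\frac W{|U|}\sum_{i\in U}\|z\|_{H_i}\quad\forall\,z. \tag{2.5}$$

*Proof.* Let $w:=W/|U|$ and $\hat H_i:=w^2H_i$. We work in the range of $Q_0:=\sum_i\hat H_i$. For $Q$ positive definite on this space, let

$$\tau_i(Q):=\mathrm{tr}(Q^{-1}\hat H_i),\qquad \Gamma(Q):=\sum_{i\in U}\hat H_i/\sqrt{\tau_i(Q)}.$$

If $Q\preceq tQ'$, then $\Gamma(Q)\preceq\sqrt t\,\Gamma(Q')$. Since $\hat H_i\preceq\tau_i(Q)Q$ and $\sum_i\tau_i(Q_0)\le\bar n$, we also have

$$\bar n^{-1/2}Q_0\preceq\Gamma(Q_0)\preceq(q\bar n)^{1/2}Q_0.$$

Hence $O(\log(2\Lambda))$ applications of $\Gamma$ to $Q_0$ produce a matrix $Q$ with $Q/2\preceq\Gamma(Q)\preceq2Q$. Write $\tau_i:=\tau_i(Q)$.

Let $Q^{-1/2}\hat H_iQ^{-1/2}=\sum_l\mu_{il}v_{il}v_{il}^T$ be a spectral decomposition, so that $\sum_l\mu_{il}=\tau_i$. Let $\omega$ place the mass $\mu_{il}/\sqrt{\tau_i}$ at $a_{il}:=Q^{1/2}v_{il}$. Then $Q_\omega=\Gamma(Q)$ and $a_{il}a_{il}^T\preceq Q\preceq2Q_\omega$. Moreover,

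$$\bar\omega=\sum_i\sqrt{\tau_i}=\mathrm{tr}(Q^{-1}\Gamma(Q))\le2\bar n. \tag{2.6}$$

By the Cauchy–Schwarz inequality, $\sum_l(\mu_{il}/\sqrt{\tau_i})|\langle a_{il},z\rangle|\le\|z\|_{\hat H_i}$, which gives the second part of (2.5).

Finally, let $U':=\{i\in U\mid\sqrt{\tau_i}\le w\}$. By (2.6), $|U'|\ge|U|/2$. For $i\in U'$ we have $w^2H_i\preceq\tau_iQ\preceq2w^2Q_\omega$. □

For $\ell\in\Re^{\bar n}$, we define the *gap function*

$$G_\ell(z):=\langle\ell,z\rangle-z^{\bar n}\inf_{z'\in K}\langle\ell,z'\rangle,$$

where $z^{\bar n}$ is the last component of $z$. This function is linear, it is nonnegative on $C$, and its infimum on $K$ is zero. It appears only in the analysis.

DEFINITION 2.4. *Let $e\in K$, and let $\omega$ be a frame with $\bar\omega\le2\bar nJ$. We will say that the pair $(e,\omega)$ is* centered for $\ell$ *if*

(a) *$\nabla^2\Phi_i(e)\preceq Q_\omega$ for all $i\in\mathbf q$,*

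(b) *$|z|_\omega\le\kappa(L+G_\ell(z))$ for all $z\in K$, and*

(c) *$G_\ell(e)\le L$.*

*We will say that $\ell$ and $\ell'$ are* adjacent *if $\frac12(L+G_\ell)\le L+G_{\ell'}\le2(L+G_\ell)$ on $K$.*

Condition (a) implies that $e+h\in C$ whenever $\|h\|_{Q_\omega}<1$. Since $K$ is bounded, $C$ contains no line, and so $Q_\omega$ is positive definite.

LEMMA 2.5. *Suppose that Assumption* 1.1 *holds, and let $e:=(x_0,1)$. From one evaluation of each barrier, one can compute $\ell_0$ and $\omega$ such that $(e,\omega)$ is centered for $\ell_0$ and $G_{\ell_0}\le2\rho L$ on $K$.*

*Proof.* Let $H_i:=\nabla^2\Phi_i(e)$ and $U_1:=\mathbf q$. As long as $U_j\ne\emptyset$, apply Lemma 2.3 to $U_j$, obtaining $\omega_j$ and $U_j'$, and set $U_{j+1}:=U_j\setminus U_j'$. This stops after at most $J$ steps. Let $\omega$ be the dilation by $2$ of $\sum_j\omega_j$. Then (a) holds. Let

$$\ell_0:=\frac1J\sum_j\frac W{|U_j|}\sum_{i\in U_j}\lambda_i(e).$$

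By (2.2), $\ell_0$ is nonnegative on $K$ and $\langle\ell_0,e\rangle\le\nu W\le L$. This gives (c), as well as $\langle\ell_0,z\rangle\le L+G_{\ell_0}(z)$ on $K$. By (2.5) and (2.2), $|z|_\omega\le2J\langle\ell_0,z\rangle$ on $K$, and (b) follows.

If $z\in K$, then $e-(z-e)/\rho\in\mathrm{cl}\,K$. Hence $G_{\ell_0}(z)\le\langle\ell_0,z\rangle\le(1+\rho)\langle\ell_0,e\rangle\le2\rho L$. □

## 3. An algorithm for minimizing functions with stable Hessians.

This section is independent of the preceding one. Let $E$ be a nonzero subspace of $\Re^N$, with the Euclidean norm $\|\cdot\|$, and let $\|\cdot\|_1$ be the $\ell_1$ norm of $\Re^N$.

*Assumption* 3.1. The function $f:E\to\Re$ is convex and of class $C^2$, and the numbers $M\ge1$, $D\ge1$, and $r\in(0,1]$ are such that

(a) $\nabla^2f(x)\preceq MI$ for all $x$,

(b) $\nabla^2f(x')\preceq3\nabla^2f(x)$ whenever $\|x'-x\|\le r$, and

(c) $f$ has a minimizer $v$ with $\|v\|_1\le D$.

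An *$\eta$-evaluation* at $x$ returns $\tilde f(x)$, $\tilde g(x)$, and $\tilde H(x)\succeq0$ that are within $\eta$, in norm, of the value, gradient, and Hessian of $f$ at $x$. Let

$$T:=\big\lceil\sqrt{D/r}\,\big\rceil,\qquad \gamma:=rT,\qquad \bar k:=\lceil100\,T\log(2T)\rceil,\qquad b:=\frac\gamma{2\log(3\bar k)}. \tag{3.1}$$

Note that $D\le\gamma T$ and $\gamma\le2D$. Let $\mu$ be the probability measure on $\Re^N$ with density proportional to $\exp(-\|\xi\|_1/b)$. The *centroid* of a convex set $P$ with $\mu(P)>0$ will mean the mean of $\mu$ conditioned on $P$.

By Grünbaum's inequality for log-concave measures (see [11]), each closed half-space containing the centroid of $P$ carries at least the fraction $\exp(-1)$ of $\mu(P)$. Hence a cut through the centroid retains at most the fraction $3/4$. The next lemma bounds the number of deep cuts, independently of $N$.

LEMMA 3.2. *Let $P_1:=\Re^N$. For $k=1,\dots,\bar k$, let $z_k$ be the centroid of $P_k$, let $d_k$ be a unit vector, and let*

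$$P_{k+1}:=\{\xi\in P_k\mid\langle d_k,\xi-z_k\rangle\le0\}.$$

*Then no vector $v$ with $\|v\|_1\le D$ satisfies $\langle d_k,z_k-v\rangle\ge\gamma$ for all $k\le\bar k$.*

*Proof.* Suppose that such a $v$ exists, and let

$$Z:=\{\xi\mid\langle d_k,\xi\rangle\le\gamma\ \ \forall\,k\le\bar k\}.$$

Then $v+Z\subset P_{\bar k+1}$. For any unit vector $d$,

$$\int\exp\Big(\frac{\langle d,\xi\rangle}{2b}\Big)d\mu(\xi)=\prod_{j=1}^N\Big(1-\frac{(d^j)^2}4\Big)^{-1}\le\frac43.$$

By Markov's inequality, each inequality defining $Z$ fails on a set of measure at most $4/(9\bar k)$. Hence $\mu(Z)\ge1/2$. Translation by $v$ reduces the density of $\mu$ by at most the factor $\exp(D/b)$, and therefore

$$(3/4)^{\bar k}\ge\mu(P_{\bar k+1})\ge\tfrac12\exp(-D/b)\ge\tfrac12\exp(-2T\log(3\bar k)). \tag{3.2}$$

Now $3\bar k\le306T^2\le(2T)^9$. Thus (3.2) implies that $\bar k\log(4/3)\le19\,T\log(2T)$, which contradicts (3.1). □

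LEMMA 3.3. *There is a constant $c_0\in(0,1]$ with the following property. Suppose that Assumption* 3.1 *holds, that $y\in E$ with $\|y\|\le5D$, that $\zeta\in(0,1]$, and that $0<\eta\le c_0\zeta^2/M$. Then a prescribed number $O(\log(2MD/\eta))$ of $\eta$-evaluations in the ball $\mathcal B:=\{x\in E\mid\|x-y\|\le r\}$ yields a point $x^+\in\mathcal B$ with*

$$\langle\nabla f(x^+),y-x^+\rangle\ge r\|\nabla f(x^+)\|-\zeta. \tag{3.3}$$

*Proof.* Let $H:=\nabla^2f(y)$, so that $H/3\preceq\nabla^2f\preceq3H$ on $\mathcal B$. Starting from $x_0:=y$, let

$$x_{k+1}\in\arg\min_{x\in\mathcal B}\Big\{\langle\tilde g(x_k),x-x_k\rangle+\tfrac32\|x-x_k\|^2_{\tilde H(y)}\Big\}. \tag{3.4}$$

On $\mathcal B$, this model is within $8\eta$ of the model formed with exact derivatives, and the latter majorizes $f(x)-f(x_k)$. Let $x^\circ$ minimize $f$ on $\mathcal B$, and let $h:=x^\circ-x_k$. Comparing $x_{k+1}$ with $x_k+h/9$, we obtain

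$$f(x_{k+1})-f(x_k)\le\tfrac19\big(\langle\nabla f(x_k),h\rangle+\tfrac16\|h\|_H^2\big)+16\eta\le\tfrac19\big(f(x^\circ)-f(x_k)\big)+16\eta.$$

Also, $f(y)-f(x^\circ)\le r\|\nabla f(y)\|\le6MD$. Hence after $O(\log(2MD/\eta))$ steps we have a point $x^+$ with $f(x^+)-f(x^\circ)\le145\eta$. Let

$$\theta:=\max_{x\in\mathcal B}\langle\nabla f(x^+),x^+-x\rangle=\langle\nabla f(x^+),x^+-y\rangle+r\|\nabla f(x^+)\|.$$

Moving from $x^+$ the fraction $t\in[0,1]$ of the way to a maximizer shows that $t\theta-2Mt^2\le145\eta$. With $t=\sqrt{\eta/M}$, this gives $\theta\le147\sqrt{M\eta}$. Thus $c_0=147^{-2}$ will do. □

In the following algorithm, the value $\tilde f(x)$ is stored together with the current point $x$.

ALGORITHM 3.4 (minimizes $f$).

**Parameters.** $M$, $D$, $r$, $\delta\in(0,1]$, $\zeta:=\delta/(32T)$, *and* $\eta:=c_0\zeta^2/(MD)$.

**Step 0.** *Set* $x=0$ *and* $\Delta=MD^2$.

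**Step 1.** *If* $\Delta\le\delta$, *return* $x$. *Else, set* $t=\tilde f(x)-\Delta/2$, $P=\Re^N$, *and* $k=0$.

**Step 2.** *If* $\tilde f(x)\le t+\Delta/4$ *or* $k=\bar k$, *replace* $\Delta$ *by* $4\Delta/5$ *and go to Step* 1. *Else, let* $z$ *be the orthogonal projection onto* $E$ *of the centroid of* $P$.

**Step 3.** *If* $\|z\|>D+\gamma$, *set* $d=z$ *and go to Step* 5.

**Step 4.** *Set* $y=x+(z-x)/T$ *and compute* $x^+$ *as in Lemma* 3.3. *If*

$$\tilde f(x^+)\le\tilde f(x)-\Delta/(8T), \tag{3.5}$$

*replace* $x$ *by* $x^+$ *and go to Step* 2. *Else, set* $d=\tilde g(x^+)$. *If this vector is zero, let* $d$ *be any nonzero vector in* $E$.

**Step 5.** *Replace* $P$ *by* $\{\xi\in P\mid\langle d,\xi-z\rangle\le0\}$, *replace* $k$ *by* $k+1$, *and go to Step* 2.

THEOREM 3.5. *Algorithm* 3.4 *stops after*

$$O\big(\sqrt{D/r}\,\log^3(4MD/(r\delta))\big) \tag{3.6}$$

*$\eta$-evaluations, all at points of norm at most $5D$. If Assumption* 3.1 *holds, then the returned point satisfies $f(x)-f(v)\le\delta$.*

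*Proof.* Call the work between two visits to Step 1 a *stage*. A stage contains at most $\bar k$ cuts and at most $2T$ steps satisfying (3.5). There are $O(\log(4MD/\delta))$ stages, and (3.6) follows.

The bound $\|x\|\le D+2\gamma\le5D$ is preserved, because every point within distance $r$ of $y$ has norm at most

$$(1-1/T)(D+2\gamma)+(D+\gamma)/T+r=D+2\gamma.$$

Now let Assumption 3.1 hold. We will show that $f(x)-f(v)\le\Delta$ at each visit to Step 1. This is true at the first visit.

We first claim that, in a stage with $f(v)\le t$, every cut satisfies

$$\langle d,z-v\rangle\ge\gamma\|d\|. \tag{3.7}$$

For a cut from Step 3, this follows from $\|v\|\le D$. Consider a cut from Step 4. Let $g:=\nabla f(x^+)$ and

$$x':=x+(v-x)/T=y-(z-v)/T.$$

By convexity,

$$f(x^+)+\langle g,x'-x^+\rangle\le f(x')\le f(x)-(f(x)-f(v))/T.$$

Multiplying by $T$ and using (3.3), we find that

$$\langle g,z-v\rangle\ge\gamma\|g\|-T\zeta+T\big(f(x^+)-f(x)\big)+f(x)-f(v).$$

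Since (3.5) failed, $T(f(x^+)-f(x))\ge-\Delta/8-2T\eta$. Since the stage did not end in Step 2, $f(x)-f(v)\ge\Delta/4-\eta$. Since $\|z-v\|\le4D$, replacing $g$ by $\tilde g(x^+)$ costs at most $6D\eta$. Consequently,

$$\langle\tilde g(x^+),z-v\rangle-\gamma\|\tilde g(x^+)\|\ge\Delta/8-\delta/32-9TD\eta>0.$$

In particular, $\tilde g(x^+)\ne0$, and (3.7) holds.

Because $d\in E$, the quantity $\langle d,z\rangle$ is unchanged when $z$ is replaced by the centroid of $P$. By Lemma 3.2, a stage can therefore end with $k=\bar k$ only if $f(v)>t$. In that case, since $\tilde f(x)$ never increases, $f(x)-f(v)\le\Delta/2+\eta$ at the end of the stage.

Otherwise, $\tilde f(x)$ has decreased by at least $\Delta/4$ during the stage, and $f(x)-f(v)\le3\Delta/4+2\eta$. Both bounds are at most $4\Delta/5$, which completes the induction. □

## 4. An algorithm for solving problems with finitely many constraints.

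Suppose that $(e,\omega)$ is centered for $\ell$ and that $\ell'$ is adjacent to $\ell$. These hypotheses and Assumption 1.1 are in force in Lemmas 4.1–4.3. Our aim is to construct a pair that is centered for $\ell'$.

We write $Q:=Q_\omega$ and $G:=G_{\ell'}$, and we add constants to the barriers so that $\Phi_i(e)=0$. By Definition 2.4 and homogeneity,

$$G(e)\le3L,\qquad |e|_\omega\le2\kappa L,\qquad |z|_\omega\le2\kappa\big(Lz^{\bar n}+G(z)\big)\quad\forall\,z\in C. \tag{4.1}$$

Let $\beta:=c_1\nu\Lambda$, where the constant $c_1\ge104$ will be fixed in Lemma 4.2. For $u\in\Re^{\bar n}$, we define

$$\chi_i(u):=\min_{s>0}\Theta_i(u,s),\qquad \Theta_i(u,s):=\Phi_i(u+se)+\beta s-\log(\beta s). \tag{4.2}$$

The function $\Theta_i(u,\cdot)$ is strictly convex on an open half-line and tends to $+\infty$ at both ends. Hence $\chi_i$ is finite everywhere, and the minimum is attained at a unique $s_i=s_i(u)$. With $p_i=p_i(u):=u+s_ie$, we have

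$$\langle\lambda_i(p_i),e\rangle+1/s_i=\beta,\qquad \nabla\chi_i(u)=-\lambda_i(p_i). \tag{4.3}$$

For a nonempty set $U\subset\mathbf q$, we will minimize over $S$ the convex function

$$f_U(u):=\langle\ell',u\rangle+\frac W{|U|}\sum_{i\in U}\chi_i(u)+W\log\sum_{i\in\mathbf q}\exp\chi_i(u). \tag{4.4}$$

The second term centers the point with respect to the constraints in $U$. The third keeps it nearly feasible for all the constraints. Let

$$M:=3\nu W\beta^2,\qquad r:=1/(10\sqrt\nu\,\beta). \tag{4.5}$$

LEMMA 4.1.

(i) *For all $u$, $\nabla^2f_U(u)\preceq MQ$.*

(ii) *If $\|u'-u\|_Q\le r$, then $\nabla^2f_U(u')\preceq3\nabla^2f_U(u)$.*

(iii) *Let $\eta\in(0,1]$. With $O(\log(M(2+\|u\|_Q)/\eta))$ evaluations of each barrier, one can compute an $\eta$-evaluation of $f_U$ at $u$, in the norms induced by $\|\cdot\|_Q$, and matrices $H_i$ such that*

$$\nabla^2\Phi_i(p_i(u))\preceq H_i\preceq2\nabla^2\Phi_i(p_i(u)). \tag{4.6}$$

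*Proof.* (i) The function $\Theta_i$ is self-concordant. By the implicit function theorem, $s_i(\cdot)$ is $C^2$, and then $\chi_i$ is $C^3$ by (4.3). Let $\bar h:=(h,Ds_i(u)h)$. Since $D^2\Theta_i[\bar h,(0,1)]=0$ at $(u,s_i)$, the second and third derivatives of $\chi_i$ along $h$ equal those of $\Theta_i$ along $\bar h$. Thus $\chi_i$ is self-concordant, and

$$D^2\chi_i(u)[h,h]=\min_{t\in\Re}D^2\Theta_i(u,s_i)[(h,t),(h,t)]\le\|h\|^2_{i,p_i}. \tag{4.7}$$

By Lemma 2.1(i) and (4.3), $\|h\|_{i,p_i}\le\beta\|h\|_{i,e}\le\beta\|h\|_Q$. Fix $h$, and set $A_i:=D^2\chi_i(u)[h,h]$ and $X_i:=D\chi_i(u)[h]$. Then

$$A_i\le\beta^2\|h\|_Q^2,\qquad |X_i|\le\sqrt\nu\,\beta\|h\|_Q. \tag{4.8}$$

Let $\pi_i:=\exp\chi_i(u)/\sum_k\exp\chi_k(u)$. The second derivative of $\log\sum_i\exp\chi_i$ along $h$ is

$$\min_{t\in\Re}\sum_{i\in\mathbf q}\pi_i\big[A_i+(X_i-t)^2\big]. \tag{4.9}$$

Taking $t=0$ and using (4.8), we obtain (i).

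(ii) Let primes denote values at $u'$. By (4.8), each $\chi_i$ changes by at most $1/10$, so that $\pi_i'\le\exp(1/5)\pi_i$. By (4.8) and (2.1),

$$A_i'\le\tfrac{100}{81}A_i,\qquad (X_i'-X_i)^2\le\tfrac1{81}A_i.$$

Hence $A_i'+(X_i'-t)^2\le2[A_i+(X_i-t)^2]$ for every $t$. Since $2\exp(1/5)<3$, part (ii) follows from (4.9).

(iii) Let $a:=\|u\|_Q$, so that $u+ae\in\mathrm{cl}\,C_i$. By (2.2), $(s_i-a)\langle\lambda_i(p_i),e\rangle\le\nu$. Together with (4.3), this gives $s_i\le a+(\nu+1)/\beta\le a+1$.

For $s>0$, we have $s<s_i$ exactly when $u+se\notin C_i$ or $\partial_s\Theta_i(u,s)<0$. Hence, given $\theta\in(0,1/10]$, bisection finds $\tilde s_i$ with $|\tilde s_i-s_i|\le\theta/\beta$ in $O(\log(\beta(a+1)/\theta))$ evaluations.

By (2.2) and (4.3), $\partial_s^2\Theta_i(u,s_i)\le\beta^2$, so that (2.1) applies with $t\le\theta$. We use the value of $\Theta_i$ at $(u,\tilde s_i)$, its $u$-gradient, and the Schur complement of its Hessian as in (4.7). These approximate $\chi_i$, $\nabla\chi_i$, and $\nabla^2\chi_i$ with errors $O(\theta)$, $O(\beta\theta)$, and $O(\beta^2\theta)$. Substituting them into (4.4), its gradient, and (4.9) gives errors $O(M\theta)$ and a positive semidefinite Hessian approximation. It suffices to take for $\theta$ a small multiple of $\eta/M$. By (2.1), the matrices $H_i:=\frac{100}{81}\nabla^2\Phi_i(u+\tilde s_ie)$ satisfy (4.6). □

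LEMMA 4.2. *The constants $c_1$ and $c_2\ge4$ can be chosen so that the following hold, with $D_0:=c_2\kappa L\Lambda$.*

(i) *If $u\in S$ and*

$$f_U(u)\le f_U(e)+1, \tag{4.10}$$

*then $s_i(u)\le1/8$ for all $i\in\mathbf q$, and $|u-e|_\omega\le D_0$. In particular, $f_U$ has a minimizer on $S$.*

(ii) *If, in addition,*

$$|\langle\nabla f_U(u),h\rangle|\le\|h\|_Q/D_0\quad\forall\,h\in S_0, \tag{4.11}$$

*then $G(u)\le3L/8$ and*

$$\frac W{|U|}\sum_{i\in U}\|z\|_{i,p_i(u)}\le\tfrac98\big(L+G(z)\big)\quad\forall\,z\in K. \tag{4.12}$$

*Proof.* (i) On $S$, the functions $\langle\ell',\cdot\rangle$ and $G$ differ by a constant, so we may replace the former by the latter in (4.4). Taking $s=1/\beta$ in (4.2) shows that $\chi_i(e)\le1$. Hence

$$f_U(e)\le3L+2W+W\log q. \tag{4.13}$$

Let $\sigma:=\max_is_i(u)$, $y:=u+\sigma e\in C$, and $g:=G(y)\ge0$. By (4.1),

$$G(u)\ge g-3\sigma L,\qquad |y|_\omega\le2\kappa L(1+\sigma+g/L). \tag{4.14}$$

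By (2.2), Definition 2.4(a), and (2.3),

$$\langle\lambda_i(e),p_i\rangle\le\langle\lambda_i(e),y\rangle\le\sqrt{2\nu}\,|y|_\omega\le3\nu\kappa L(1+\sigma+g/L).$$

Lemma 2.1(ii) now gives $\Phi_i(p_i)\ge-\nu[\log(3\kappa L)+\sigma+g/L]$.

Next, $\beta s-\log(\beta s)\ge\beta s/2$ for all $s>0$. We bound the last sum in (4.4) from below by a term with $s_i=\sigma$. Since $2\nu W=L/4$ and $W\beta/4\ge13L/4$, we obtain

$$\begin{aligned}f_U(u)&\ge g-3\sigma L-\tfrac14L\big[\log(3\kappa L)+\sigma+g/L\big]+\tfrac12W\beta\sigma\\ &\ge\tfrac34g+\tfrac14W\beta\sigma-\tfrac14L\log(3\kappa L).\end{aligned}$$

Together with (4.10) and (4.13), this shows that $g+W\beta\sigma=O(\nu W\Lambda)$, with a constant that does not depend on $c_1$. Thus $g=O(L\Lambda)$, and $\sigma\le1/8$ once $c_1$ is large enough. Since $u-e=y-(1+\sigma)e$, the bound on $|u-e|_\omega$ follows from (4.1) and (4.14).

(ii) By (4.3),

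$$\nabla f_U(u)=\ell'-\sum_{i\in\mathbf q}w_i\lambda_i(p_i),$$

where $w_i\ge0$, $\sum_iw_i=2W$, and $w_i\ge W/|U|$ for $i\in U$. Let $z\in K$. By (2.3), (4.1), and part (i),

$$\|z-u\|_Q\le\sqrt2\,\big[2\kappa(L+G(z))+2\kappa L+D_0\big]\le3D_0(L+G(z))/L.$$

Since $L\ge24$, (4.11) gives $|\langle\nabla f_U(u),z-u\rangle|\le(L+G(z))/8$. Also, $\langle\lambda_i(p_i),u\rangle\le\langle\lambda_i(p_i),p_i\rangle=\nu$. Therefore, by (2.2),

$$0\le\sum_iw_i\|z\|_{i,p_i}\le\sum_iw_i\langle\lambda_i(p_i),z\rangle\le\tfrac14L+G(z)-G(u)+\tfrac18(L+G(z)). \tag{4.15}$$

Letting $G(z)\to0$, we find that $G(u)\le3L/8$. By (4.14), $G(u)\ge-3L/8$, and hence (4.15) implies (4.12). □

We will call a point $u\in S$ *acceptable for $U$* if it satisfies (4.10) and (4.11). Note that the constant in (4.12) does not involve $\kappa$. For this reason the quality of the frames does not deteriorate when the construction is repeated.

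LEMMA 4.3. *There is a randomized procedure that returns an acceptable point for $U$ after an expected number $O(\nu^{7/4}\sqrt n\,\Lambda^{25/4})$ of evaluations of each barrier.*

*Proof.* Fix a minimizer $e+h^*$ of $f_U$ on $S$. By Lemma 4.2(i), $|h^*|_\omega\le D_0$. The procedure repeats independent trials of the following kind.

Let $N:=\lceil16\bar\omega\log(4\bar n)\rceil$. Draw $a_1,\dots,a_N$ independently from $\omega/\bar\omega$, and let $A$ be the matrix with rows $(2\bar\omega/N)^{1/2}a_k^T$. The expectation of $A^TA$ is $2Q$, and each row contributes at most $(2\bar\omega/N)\,2Q$ to $A^TA$.

We use the matrix Chernoff inequality [17]. If independent positive semidefinite matrices of order $\bar n$ are each at most $RI$ and their expectations sum to $I$, then their sum is at least $I/2$ with probability at least $1-\bar n\exp(-1/(8R))$. Hence

$$A^TA\succeq Q \tag{4.16}$$

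with probability at least $3/4$.

Next, $\bar n=\int\langle a,Q^{-1}a\rangle\,d\omega\le2\bar\omega$, so that $N/\bar\omega\le17\log(4\bar n)$. The expectation of $\|Ah^*\|_1$ is $(2N/\bar\omega)^{1/2}|h^*|_\omega$. By Markov's inequality,

$$\|Ah^*\|_1\le D:=24\sqrt{\log(4\bar n)}\,D_0 \tag{4.17}$$

with probability at least $3/4$.

If (4.16) fails, the trial is abandoned. Otherwise, let $E:=AS_0$ and $f(Ah):=f_U(e+h)$ for $h\in S_0$. By Lemma 4.1 and (4.16), parts (a) and (b) of Assumption 3.1 hold with the constants (4.5). Moreover, Lemma 4.1(iii) supplies $\eta$-evaluations of $f$.

Run Algorithm 3.4 with $\delta:=1/(32MD_0^2)$, and let $u\in S$ correspond to its output. Evaluate $f_U$ at $u$ and at $e$ with accuracy $1/(4D_0)$. Accept $u$ if both of the following tests are passed:

(a) the computed value at $u$ exceeds the computed value at $e$ by at most $1/2$;

(b) the computed gradient at $u$ has norm at most $1/(2D_0)$, as a linear form on $(S_0,\|\cdot\|_Q)$.

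An accepted point satisfies (4.10) and (4.11). Conversely, suppose that (4.16) and (4.17) hold. By Theorem 3.5, $u$ minimizes $f_U$ on $S$ to within $\delta$. By Lemma 4.1(i), its gradient then has norm at most $\sqrt{2M\delta}=1/(4D_0)$ on $S_0$, and so $u$ is accepted. Thus each trial succeeds with probability at least $1/2$.

It remains to count the evaluations in a trial. We have $D=O(\nu^2n\Lambda^{7/2})$ and $1/r=O(\nu^{3/2}\Lambda)$. All points at which $f_U$ is evaluated have $Q$-norm $O(D)$, and the logarithms in (3.6) and in Lemma 4.1(iii) are $O(\Lambda)$. Hence a trial uses

$$O\big(\sqrt{D/r}\,\Lambda^4\big)=O\big(\nu^{7/4}\sqrt n\,\Lambda^{25/4}\big)$$

evaluations of each barrier. □

We can now state the complete method.

ALGORITHM 4.4 (solves problem (1.2)).

**Parameters.** $\varepsilon\in(0,1)$, $k_0:=\lceil\log_2(2\rho)\rceil$, *and* $k_1:=\lceil\log_2(\rho/\varepsilon)\rceil$.

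**Data.** $x_0$, $R_0$, $R_1$.

**Step 0.** *Compute* $\ell_0$ *and* $(e,\omega)$ *as in Lemma* 2.5. *With* $\bar c:=(c,0)\,L/(2R_1\|c\|)$, *form the list*

$$2^{-1}\ell_0,\ 2^{-2}\ell_0,\ \dots,\ 2^{-k_0}\ell_0,\ \bar c,\ 2\bar c,\ \dots,\ 2^{k_1}\bar c. \tag{4.18}$$

**Step 1.** *If the list is empty, return* $e$. *Else, remove its first element, call it* $\ell'$, *and set* $U_1=\mathbf q$ *and* $j=1$.

**Step 2.** *Compute an acceptable point* $u_j$ *for* $U_j$ *as in Lemma* 4.3, *and compute matrices* $H_i$, $i\in U_j$, *that satisfy* (4.6) *at* $u_j$.

**Step 3.** *Apply Lemma* 2.3 *to these matrices, obtaining* $\omega_j$ *and* $U_j'$. *If* $U_{j+1}:=U_j\setminus U_j'$ *is nonempty, replace* $j$ *by* $j+1$ *and go to Step* 2.

**Step 4.** *Let* $\omega^+$ *be the dilation by* $2\nu J$ *of* $\omega_1+\dots+\omega_j$, *and let*

$$e^+:=\frac1j\sum_{k=1}^j\frac{8u_k+e}9. \tag{4.19}$$

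*Replace* $(e,\omega)$ *by* $(e^+,\omega^+)$ *and go to Step* 1.

## 5. Complexity of Algorithm 4.4.

We first show that Steps 1–4 restore centrality.

LEMMA 5.1. *Suppose that Assumption* 1.1 *holds, that $(e,\omega)$ is centered for $\ell$, and that $\ell'$ is adjacent to $\ell$. Then Step* 4 *is reached with $j\le J$, and $(e^+,\omega^+)$ is centered for $\ell'$.*

*Proof.* Since $|U_{k+1}|\le|U_k|/2$, we have $j\le J$, and the mass of $\omega^+$ is at most $2\bar nJ$.

By Lemma 4.2(i), $u_k+e/8\in C$. Hence each point $(8u_k+e)/9$ is in $K$, and so is $e^+$. By Lemma 4.2(ii) and (4.1), $G(e^+)\le(3L+3L)/9\le L$. This is condition (c) of Definition 2.4.

For $z\in K$, it follows from (2.5), (4.6), and (4.12) that $|z|_{\omega_k}\le2(L+G(z))$. Therefore

$$|z|_{\omega^+}\le2\nu J\cdot J\cdot2(L+G(z))=\kappa(L+G(z)),$$

which is condition (b).

Finally, each $i\in\mathbf q$ belongs to some $U_k'$. Let $p:=p_i(u_k)$. Since $s_i(u_k)\le1/8$, (4.19) shows that

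$$e^+-\frac8{9j}\,p\in\mathrm{cl}\,C_i.$$

By (2.2), $\langle\lambda_i(e^+),p\rangle\le9\nu J/8$. Lemma 2.1(i), (4.6), and (2.5) now give

$$\|h\|_{i,e^+}\le\tfrac98\nu J\|h\|_{i,p}\le\tfrac98\sqrt2\,\nu J\|h\|_{Q_{\omega_k}}\le\|h\|_{Q_{\omega^+}},$$

which is condition (a). □

THEOREM 5.2. *Suppose that Assumption* 1.1 *holds and that $\varepsilon\in(0,1)$. Then Algorithm* 4.4 *stops with probability one and returns a point $x\in K$ such that*

$$\langle c,x\rangle-\inf_{z\in K}\langle c,z\rangle\le\varepsilon\Big(\sup_{z\in K}\langle c,z\rangle-\inf_{z\in K}\langle c,z\rangle\Big). \tag{5.1}$$

*The expected number of evaluations of each barrier is*

$$O\big(\nu^2\sqrt n\,\log^8(4nq\nu)\,\log(2\rho/\varepsilon)\big).$$

*Proof.* Any vector $\ell$ is adjacent to $2\ell$ and to $\ell/2$. By Lemma 2.5 and Assumption 1.1(b), the gap functions of $2^{-k_0}\ell_0$ and $\bar c$ both take values in $[0,L]$ on $K$, so these two vectors are adjacent as well.

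By Lemmas 2.5 and 5.1 and induction along (4.18), the final pair is centered for $2^{k_1}\bar c$. Condition (c) of Definition 2.4 then bounds the left-hand side of (5.1) by

$$2^{1-k_1}R_1\|c\|\le2\varepsilon R_0\|c\|.$$

This implies (5.1), because $K$ contains a ball of radius $R_0$.

The list (4.18) has $O(\log(2\rho/\varepsilon))$ elements, and each requires at most $J=O(\Lambda)$ executions of Step 2. The count now follows from Lemma 4.3. □

*Remark.*

(a) Each evaluation is accompanied by $O(n^2)$ arithmetic operations, which accumulate the sums in (4.4), (4.9), and $\Gamma(Q)$. The spectral decompositions in Lemma 2.3 are needed only for sampled indices. Thus, for $q$ dense convex quadratic constraints, the work spent in sweeping the constraints is $qn^{5/2}$, up to logarithmic factors.

(b) The remaining work consists of linear algebra, the trust region problems (3.4), and centroids, all in dimension at most $N=O(n\Lambda^2)$. These tasks do not involve the barriers, and Theorem 5.2 treats them as exact. Lemma 3.2 uses only the fact that a cut retains at most $3/4$ of the measure. Hence approximate centroids, such as those obtained from random walks [2, 11], can be substituted. We do not analyze bit complexity.

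## 6. An algorithm for solving generalized semi-infinite min-max problems.

We now return to the problem $\mathbf P$, with $X$ the open unit ball of $\Re^n$.

*Assumption* 6.1.

(a) The functions $\phi^j(\cdot,y)$ are convex on $X$. The function $F:\Re^m\to\Re$ is convex and nondecreasing in each argument.

(b) We are given $\nu$-self-concordant barriers for the set $\{(p,t)\mid t>F(p)\}$ and for each of the sets $\{(x,s)\mid x\in X,\ s>\phi^j(x,y)\}$, $j\in\mathbf m$, $y\in Y_j$.

(c) The sets $Y_j\subset[0,1]^d$, $d\ge1$, are nonempty and compact. A constant $B\ge1$ is given such that, for $x\in X$, $y,y'\in Y_j$, and $p,p'\in[-3B,3B]^m$,

$$|\phi^j(x,y)|\le B,\qquad |\phi^j(x,y)-\phi^j(x,y')|\le B\|y-y'\|_\infty,\qquad |F(p)-F(p')|\le B\|p-p'\|_\infty.$$

We may assume that $F(0)=0$. Given $\varepsilon\in(0,1)$, divide $[0,1]^d$ into $\lceil2B^2/\varepsilon\rceil^d$ equal cubes. Let $Y_{j,\varepsilon}$ consist of one point of $Y_j$ from each cube that meets $Y_j$. The method consists in applying Algorithm 4.4 to the problem

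$$\inf\big\{t\ \big|\ x\in X,\ \ \phi^j(x,y)<p^j<3B\ \ (j\in\mathbf m,\ y\in Y_{j,\varepsilon}),\ \ F(p)<t<5B^2\big\}. \tag{6.1}$$

THEOREM 6.2. *Suppose that Assumption* 6.1 *holds and that $\varepsilon\in(0,1)$. Then Algorithm* 4.4, *applied to* (6.1) *with relative accuracy $\varepsilon/(16B^2)$, yields a point $x\in X$ with $f^0(x)\le\inf_Xf^0+\varepsilon$. The expected number of evaluations of each barrier in* (6.1) *is*

$$O\Big(\nu^2\sqrt{n+m}\,\big[d\log(4B/\varepsilon)+\log(nm\nu)\big]^9\Big). \tag{6.2}$$

*Proof.* Let $f^0_\varepsilon$ be defined as in (1.1), with $Y_{j,\varepsilon}$ in place of $Y_j$. By parts (a) and (c) of Assumption 6.1,

$$0\le f^0-f^0_\varepsilon\le\varepsilon/2\quad\text{on }X.$$

Since $F$ is continuous and nondecreasing, the value of (6.1) is $\inf_Xf^0_\varepsilon$, and every feasible point satisfies $f^0_\varepsilon(x)<t$. On the feasible set, $-3B^2<t<5B^2$. Hence (5.1) gives $t\le\inf_Xf^0_\varepsilon+\varepsilon/2$, and the accuracy claim follows.

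Problem (6.1) has $n+m+1$ variables and at most $m\lceil2B^2/\varepsilon\rceil^d+m+2$ constraints. The upper bounds on $p^j$ and $t$ have logarithmic barriers. Assumption 1.1(b) holds at the point $x=0$, $p^j=2B$, $t=4B^2$, with $R_0=1$ and $R_1=11B^2\sqrt m$. Theorem 5.2 now yields (6.2). □

No condition is placed on the sets of maximizers in (1.1), which may be infinite or degenerate. Each sweep still visits the whole discretization. The improvement is in the number of sweeps. For fixed $d$, $\nu$, $B$, and $m$, and up to logarithmic factors, this number is $\sqrt n$, as against $\varepsilon^{-d/2}$ for standard path-following on (6.1) and $n$ for cutting planes.

## 7. Conclusion.

We have shown that a bounded convex problem whose constraints have self-concordant barriers with bounded parameter can be solved with about $\sqrt n$ second-order evaluations of each barrier, with only polylogarithmic dependence on the number of constraints. This extends the square-root bound of [10], as a bound on evaluations, from linear to general self-concordant constraints. For the semi-infinite problems of section 6, it gives a global bound on the number of sweeps that is nearly unaffected by refining the discretization.

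We have not tried to optimize the powers of $\nu$ and of the logarithms, and we make no claim about practical performance. We also do not know whether the exponent $1/2$ of $n$ is optimal for this class.
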